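# Uniform Truncation Bounds for Nonexplosive Stationary Infinite Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite positive-definite quadratic program with staircase constraints, constant matrices, and any right-hand side of finite optimal cost. We ask how much is lost by adopting the first $t$ decisions of the $N$-stage truncation and continuing optimally. If the constraints have a basis with no exponentially growing mode, we bound the relative loss explicitly, with no controllability assumption. We then specialize to time-invariant LQ control with $n\ge2$ states, spectral radius at most one, identity weights, and system matrices bounded in norm by a fixed constant greater than one. Over this class, the worst relative loss tends to zero if and only if $t=o(N/\log N)$, and it is then asymptotic to $\lfloor n^2/2\rfloor\,t\log N/N$. For a single control variable, the same sharp rate, with $t=1$, governs the weighted squared error in the first control relative to the optimal cost, for all positive-definite weights and without norm bounds.

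**Key Words.** Infinite quadratic programming, finite truncations, planning horizons, uniform error bounds, LQ control, Blaschke products.

## 1. Introduction

Let $E$ and $F$ be real $q\times p$ matrices, let $Q$ be a symmetric positive-definite matrix, and consider the problem

$$
\begin{aligned}
(\mathrm P)\qquad \min\ \ &\sum_{j=1}^\infty\langle x_j,Qx_j\rangle,\\
\text{s.t.}\ \ &Fx_{i-1}+Ex_i=b_i,\qquad i=1,2,\ldots,\\
&x_j\in\mathbb R^p,\qquad j=1,2,\ldots,
\end{aligned}
$$

with $x_0=0$. The right-hand side may vary arbitrarily with $i$. We call it *admissible* if some feasible solution has finite cost. In that case, (P) has a unique optimal solution $x^*$, with value $C^*$. Keeping only the first $N$ variables and constraints gives a problem $(\mathrm P_N)$, with unique optimal solution $\xi^N$ and value $C_N^*$.

A planner who solves $(\mathrm P_N)$ normally uses only the beginning of $\xi^N$. For $1\le t\le N$, we therefore define

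$$
C_{t,N}=\inf\Big\{\sum_{j=1}^\infty\langle x_j,Qx_j\rangle:\ x\text{ feasible for (P)},\ x_j=\xi_j^N\text{ for }j\le t\Big\}.
$$

The number $C_{t,N}/C^*-1$ is the relative loss from adopting $t$ decisions of the truncation. It refers to one commitment followed by optimal continuation, and not to the closed-loop cost of a rolling-horizon policy.

We call (P) *nonexplosive* if there is a real $p\times q$ matrix $V$ such that

$$
\det\big((E+zF)V\big)\ne0,\qquad |z|<1. \tag{1}
$$

One may think of $V$ as a choice of basic variables. When each $x_j$ is confined to the range of $V$, the constraints can be solved by forward substitution, and (1) says that this recursion has no exponentially growing mode. Polynomial growth is allowed. In a control problem, the states serve as basic variables, and (1) says that the transition matrix has spectral radius at most one. This covers inventory balance equations and chains of integrators.

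Only two numbers will enter our bound. The first is an integer $n$ with $1\le n\le q$ and $\operatorname{rank}F\le n$. The second is

$$
\kappa=\frac{\det(V^\top QV)\,\det(EQ^{-1}E^\top+FQ^{-1}F^\top)}{\det(EV)^2}.
$$

In a control problem, $\kappa$ measures the size of the data, and it stays bounded when controllability is lost.

Benson, Smith, Schochetman, and Bean (Ref. 1) proved that $\xi^N\to x^*$ strongly and $C_N^*\to C^*$, even for time-varying matrices. Neither limit is uniform over nonexplosive problems with bounded data. For example, if $x_1=1$ and $x_i=ax_{i-1}$ with $0<a<1$, then $C_N^*/C^*=1-a^{2N}$. We ask whether one horizon can nevertheless serve all such problems as far as the initial decisions are concerned, and how many decisions it can serve.

Section 2 shows that it can. The relative loss from the first decision is at most $(\lfloor n^2/2\rfloor+o(1))\log N/N$, uniformly for bounded $\kappa$. Section 3 treats LQ control. There we show that the logarithm and the constant are both exact for $n\ge2$, and that precisely $o(N/\log N)$ decisions can be adopted with uniformly vanishing loss. Examples show that the uniform bound fails for explosive systems and for general time-varying systems.

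For time-invariant control problems, convergence of the truncations goes back to Lee, Chow, and Barr (Ref. 2) and Zabczyk (Ref. 3). Exponential rates were obtained by Hager and Horowitz (Ref. 4), and more recently, in various settings, in Refs. 5–8. Their constants depend on controllability or stabilizability margins, or on the solution of the Riccati equation, and they degenerate over the classes considered here. The closest work that we know is that of Couthures, Bianchin, and Hendrickx (Ref. 9). They determine the worst difference between the first controls for two horizons, relative to the initial state, over norm-bounded plants of unrestricted dimension. That quantity is unbounded in the longer horizon as soon as transition matrices of norm one are admitted. We fix the dimension and measure the error against the optimal cost, which gives a uniform rate at this boundary and beyond it.

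## 2. Uniform Approximation of Initial Decisions

In this section, we express the worst loss through the homogeneous constraints, and then estimate it by the roots of a scalar polynomial.

The number $\kappa$ is unchanged by a linear change of variables, by row operations on the constraints, and by a change of basis in the range of $V$. We may therefore assume that $Q=I$, that $V^\top V=I$, and that all rows of $F$ after the $n$th are zero.

Let $H$ be the Hilbert space of square-summable sequences in $\mathbb R^p$. For $x\in H$, let $x|_N$ be obtained by setting all blocks after the $N$th to zero. We extend $\xi^N$ by zeros as well. Let $K\subseteq H$ be the space of solutions of the homogeneous constraints. Let $K_N$ consist of the sequences that vanish after stage $N$ and satisfy the first $N$ homogeneous constraints.

We identify $x$ with $x(z)=\sum_{j\ge1}x_jz^{j-1}$, a vector function in the Hardy space $H^2$ of the unit disk (Ref. 10). Integrals over the unit circle $\mathbb T$ are taken with respect to normalized arc length. For vector functions, $|\cdot|$ is the pointwise Euclidean norm and $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. Put

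$$
M(z)=E+zF,\qquad \Omega(z)=V\big(M(z)V\big)^{-1}M(z).
$$

Then $K$ is defined by $Mx=0$, while $K_N$ consists of the polynomials $X$ of degree less than $N$ for which $z^N$ divides $MX$. Note that $M(I-\Omega)=0$.

Every $v\in K_t$ is the initial segment of an element of $K$. Indeed, let $X\in K_t$ consist of the first $t$ terms of the power series $v/\det(MV)$. Then $\det(MV)(I-\Omega)X$ is a polynomial in $K$ that agrees with $v$ modulo $z^t$. For $t\le N$, we may thus define positive-definite quadratic forms on $K_t$ by

$$
\begin{aligned}
W_t(v)&=\min\{\|k\|^2:k\in K,\ k|_t=v\},\\
W_{t,N}(v)&=\min\{\|k\|^2:k\in K_N,\ k|_t=v\}.
\end{aligned}
$$

We use the same symbols for the associated symmetric operators. Let $\Lambda_{t,N}$ be the least $\Lambda\ge1$ such that $W_t\le\Lambda W_{t,N}$. It is nonincreasing in $N$.

**Lemma 2.1.** The number $\Lambda_{t,N}$ is the least $\Lambda\ge1$ such that $C_{t,N}\le\Lambda C^*$ for every admissible right-hand side. Moreover,

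$$
\Lambda_{t,N}\le(\Lambda_{1,N-t+1})^t .
$$

**Proof.** Let $\operatorname{pr}$ and $\operatorname{pr}_N$ be the orthogonal projections onto $K$ and $K_N$. For $c\in K_t$, put $g_c=\operatorname{pr}_Nc-\operatorname{pr}c$. If $k\in K$, then $k|_N\in K_N$, so that

$$
\langle\operatorname{pr}_Nc,k\rangle=\langle c,k|_N\rangle=\langle c,k\rangle .
$$

Hence $g_c\in K^\perp$. Since $\|\operatorname{pr}c\|$ is the norm of the functional $\langle c,\cdot\rangle$ on $K$, and similarly for $K_N$, we obtain

$$
\|g_c\|^2=\|\operatorname{pr}_Nc\|^2-\|\operatorname{pr}c\|^2=\langle c,(W_{t,N}^{-1}-W_t^{-1})c\rangle. \tag{2}
$$

A feasible point in $H$ is optimal exactly when it lies in $K^\perp$. As the right-hand side varies, $x^*$ therefore ranges over all of $K^\perp$. Also, $\xi^N=x^*|_N-\operatorname{pr}_Nx^*$. For $v=(\xi^N-x^*)|_t\in K_t$, it follows that

$$
\langle v,c\rangle=-\langle x^*,g_c\rangle,\qquad C_{t,N}=C^*+W_t(v). \tag{3}
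$$

Now $W_t(v)$ is the maximum of $\langle v,c\rangle^2/\langle c,W_t^{-1}c\rangle$ over $c\neq0$. Thus $W_t(v)\le(\Lambda-1)\|x^*\|^2$ holds for all $x^*\in K^\perp$ if and only if

$$
\|g_c\|^2\le(\Lambda-1)\langle c,W_t^{-1}c\rangle,\qquad c\in K_t.
$$

By (2), this is equivalent to $W_t\le\Lambda W_{t,N}$.

For the second assertion, fix the first $t-1$ blocks at their values in $\xi^N$. What remains is a problem of the form (P), with value at most $C_{t-1,N}$. Its truncation to $N-t+1$ stages is solved by $(\xi^N_t,\ldots,\xi^N_N)$. Hence $C_{t,N}\le\Lambda_{1,N-t+1}C_{t-1,N}$. Induction on $t$, together with the monotonicity of $\Lambda_{1,N}$, completes the proof. □

So far, we have used only the invertibility of $EV$. We now use (1) in full.

Each $q\times q$ minor of $M$ has degree at most $n$. By the Cauchy–Binet formula, $\det(MM^*)$ is therefore a nonnegative trigonometric polynomial of degree at most $n$ on $\mathbb T$. It is not identically zero, by (1). The Fejér–Riesz theorem (Ref. 10) expresses it as $|\psi|^2$, where

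$$
\psi(z)=\psi(0)\prod_{i=1}^n(1-\bar z_iz),\qquad \psi(0)>0,\quad |z_i|\le1 .
$$

Define

$$
\Delta(z)=\frac{\det(M(z)V)}{\psi(z)}=\Delta(0)\,\frac{\prod_{j=1}^n(1-\bar a_jz)}{\prod_{i=1}^n(1-\bar z_iz)},\qquad
\mathcal B(z)=\prod_{|z_i|<1}\frac{z-z_i}{1-\bar z_iz}. \tag{4}
$$

By (1), we have $|a_j|\le1$, and $\Delta$ has no zeros in the open disk. Some of the $z_i$ and $a_j$ may be zero. Finally, at all but finitely many points of $\mathbb T$, let

$$
\Pi=I-M^*(MM^*)^{-1}M
$$

be the orthogonal projection onto the kernel of $M(z)$.

**Lemma 2.2.**

(i) On the closed disk, $|\Delta|\le1$ and $\Delta\Omega$ is a contraction. Also, $1\le|\Delta(0)|^{-2}\le\kappa$.

(ii) Let $v\in K_1$, and let $k\in K$ attain $W_1(v)$. Then the row function $\varphi=\mathcal Bk^*$ on $\mathbb T$ belongs to $H^2$, and $|\varphi|\le\|k\|$ in the disk. If $x\in H^2$ satisfies $Mx=0$ and $x(0)=\gamma v$, then $k^*x$ belongs to $H^2$ and takes the value $\gamma\|k\|^2$ at the origin.

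**Proof.** (i) At points of $\mathbb T$ where $MV$ is invertible, the matrix $U=(MM^*)^{-1/2}M$ has orthonormal rows, and

$$
|\Delta|=|\det(UV)|,\qquad \Omega=V(UV)^{-1}U .
$$

The singular values of $UV$ are at most one, so $|\Delta|$ is at most the smallest of them. This gives the first two bounds on $\mathbb T$. Both functions are rational without poles in the open disk, so the maximum principle applies. By Jensen's formula and the concavity of $\log\det$,

$$
\log\psi(0)^2=\int_{\mathbb T}\log\det(MM^*)\le\log\det(EE^\top+FF^\top).
$$

Hence $|\Delta(0)|^{-2}\le\kappa$.

(ii) We begin as in the usual proof of Beurling's theorem (Ref. 11). By minimality, $k$ is orthogonal to $z^jx$ for all $j\ge1$ and all $x\in H^2$ with $Mx=0$, whether the coefficients of $x$ are real or complex. Thus the Fourier coefficients of $k^*x$ with negative index vanish. Taking $x=k$ shows that $|k|=\|k\|$ almost everywhere on $\mathbb T$. Consequently, $k^*x\in H^2$ for all such $x$, with value $\int_{\mathbb T}k^*x$ at the origin. If $x(0)=\gamma v$, then $x-\gamma k$ is orthogonal to $k$, and this value is $\gamma\|k\|^2$.

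On $\mathbb T$, the matrix $M^\#=M^*\operatorname{diag}(zI_n,I_{q-n})$ is a polynomial in $z$, and

$$
\Pi=I-M^\#(MM^\#)^{-1}M .
$$

The determinant of $MM^\#$ is $z^n|\psi|^2$, which is a unimodular constant times $\psi^2\mathcal B$. Hence $\psi^2\mathcal B\Pi$ is a polynomial. It follows that $\mathcal B\Pi$ is rational, has no poles in the open disk, and is bounded on $\mathbb T$. Its columns are therefore solutions of $Mx=0$ in $H^2$. Since $k^*\Pi=k^*$, we conclude that $\varphi=k^*\mathcal B\Pi\in H^2$. Its boundary values have length $\|k\|$, which gives the bound in the disk. □

Fix $N$, and put $s_i=N(1-|z_i|)$. Let $\mathcal I$ be the set of indices $i$ such that

$$
|z_i|<1\qquad\text{and}\qquad e^{s_i}|\Delta(z_i)|<(72+48s_i)^n. \tag{5}
$$

Informally, these are the modes that a horizon of $N$ stages may fail to detect. The next lemma shows that each of them costs at most a factor $|z_i|^{-2}$, and that all other modes together cost very little.

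**Lemma 2.3.** We have

$$
\Lambda_{1,N}\prod_{i\in\mathcal I}|z_i|^2\le1+1/N .
$$

**Proof.** Let $X\in K_N$ with $v=X(0)\ne0$, and take $k$ and $\varphi$ as in Lemma 2.2. Write $\mathcal B=\mathcal B_0\mathcal B_1$, where $\mathcal B_0$ contains the factors with $i\in\mathcal I$.

Since $z^N$ divides $MX$, the function $w=z^{-N}\Delta\Omega X$ is analytic and bounded in the disk. Since $\Omega\Pi=0$ on $\mathbb T$, Lemma 2.2(i) gives

$$
\|w\|\le\|(I-\Pi)X\|. \tag{6}
$$

The function

$$
x=\Delta X-z^Nw=\Delta(I-\Omega)X
$$

belongs to $H^2$ and satisfies $Mx=0$ and $x(0)=\Delta(0)v$. Hence $g=k^*x$ belongs to $H^2$, and $g(0)=\Delta(0)\|k\|^2$. The identity $\varphi x=\mathcal Bg$ holds on $\mathbb T$, and therefore in the disk. We rewrite it as

$$
\frac{\varphi X}{z\mathcal B_1}=\frac{\mathcal B_0\,g}{z\Delta}+\frac{z^{N-1}\varphi w}{\mathcal B_1\Delta}. \tag{7}
$$

Integrate (7) against $dz/2\pi\mathrm i$ over circles whose radii increase to one. The left side is bounded near $\mathbb T$. Its integral tends to $\int_{\mathbb T}\mathcal B_0k^*X$, which has modulus at most $\|k\|\,\|\Pi X\|$. The first term on the right contributes $\mathcal B_0(0)\|k\|^2$.

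The last term has poles only at the zeros of $\mathcal B_1$. At such a zero $z_i$, the second inequality in (5) fails, so that $s_i\ge\log72>2$. We may thus integrate this term over the boundary $\Gamma$ of the union of the disks of radius $1/N$ about these zeros. The length of $\Gamma$ is at most $2\pi n/N$.

Let $z\in\Gamma$, and choose a zero $z_i$ of $\mathcal B_1$ with $|z-z_i|=1/N$. Then $s_i-1\le N(1-|z|)\le s_i+1$, and so

$$
|z|^{N-1}\le e^{2-s_i},\qquad |w(z)|\le\frac{\|w\|}{\sqrt{1-|z|^2}}\le\sqrt N\,\|w\| .
$$

Every zero $z_l$ of $\mathcal B_1$ satisfies $|z-z_l|\ge1/N$ and $|1-\bar z_lz|\le1-|z|^2+|z-z_l|$. Hence

$$
|\mathcal B_1(z)|^{-1}\le(3+2s_i)^n .
$$

For $|a|\le1$, we have $|1-\bar az_i|\ge2/N$, so the ratio $|1-\bar az|/|1-\bar az_i|$ lies between $1/2$ and $3/2$. By (4),

$$
|\Delta(z)|\ge3^{-n}|\Delta(z_i)| .
$$

On $\Gamma$, the last term of (7) is therefore bounded by

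$$
\frac{e^2(9+6s_i)^n}{e^{s_i}|\Delta(z_i)|}\sqrt N\,\|k\|\,\|w\|\le e^28^{-n}\sqrt N\,\|k\|\,\|w\| .
$$

Since $ne^2\le8^n$, its integral has modulus at most $N^{-1/2}\|k\|\,\|w\|$. Using (6) and the Cauchy–Schwarz inequality, we arrive at

$$
|\mathcal B_0(0)|\,\|k\|\le\|\Pi X\|+N^{-1/2}\|(I-\Pi)X\|\le(1+1/N)^{1/2}\|X\| .
$$

Square this inequality and minimize over $X\in K_N$ with $X(0)=v$. □

It remains to bound the total distance from $\mathbb T$ of the roots indexed by $\mathcal I$. In (4), the points $a_j$ near $z_i$ make $|\Delta(z_i)|$ small, while the points $z_l$ near $z_i$ make it large. The sharp constant comes from the balance between these effects. Put

$$
\ell_N=2n\log(16N)+\tfrac12\log\kappa .
$$

**Lemma 2.4.** We have $s_i\le\ell_N$ for each $i\in\mathcal I$, and

$$
\sum_{i\in\mathcal I}s_i\le\lfloor n^2/4\rfloor\log N+\tfrac n2\log\kappa+2n^2\log(35\ell_N).
$$

**Proof.** Write $\ell=\ell_N$, and note that $\ell\ge2\log16$. Let $\mathcal I_1=\{i\in\mathcal I:s_i\ge1\}$. For $i\in\mathcal I_1$, relations (4) and (5) give

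$$
s_i\le n\log(72+48s_i)+\tfrac12\log\kappa+\sum_{l=1}^n\log|1-\bar z_lz_i|-\sum_{j=1}^n\log|1-\bar a_jz_i|. \tag{8}
$$

Here $s_i\le N$, $|1-\bar z_lz_i|\le2$, and $|1-\bar a_jz_i|\ge1/N$. Thus $s_i\le n\log(240N^2)+\frac12\log\kappa\le\ell$, which proves the first assertion.

Assign an argument to each $z_i$ and $a_j$, arbitrarily if the point is zero. For two of these points, let $\vartheta\in[0,1]$ be their angular distance divided by $\pi$, and set

$$
h=-\log\max\{1/N,\vartheta\}.
$$

For $i,l\in\mathcal I_1$ and every $j$, we have

$$
|1-\bar a_jz_i|\ge e^{-h(z_i,a_j)},\qquad |1-\bar z_lz_i|\le(2\ell+\pi)e^{-h(z_i,z_l)}.
$$

The first inequality uses $|1-\rho e^{\mathrm i\pi\vartheta}|\ge\vartheta$ for $0\le\rho\le1$. The second uses $|1-\bar z_lz_i|\le(s_i+s_l)/N+\pi\vartheta$. For $l\notin\mathcal I_1$, we keep the bound $2\le2\ell+\pi$. Summing (8) yields

$$
\sum_{i\in\mathcal I_1}s_i\le n^2\log\big[(72+48\ell)(2\ell+\pi)\big]+\tfrac n2\log\kappa+\mathcal E(h), \tag{9}
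$$

where

$$
\mathcal E(h)=\sum_{i\in\mathcal I_1}\sum_{j=1}^nh(z_i,a_j)-\sum_{i,l\in\mathcal I_1}h(z_i,z_l).
$$

Direct integration shows that

$$
\tilde h=\int_{1/N}^1(\tau-\vartheta)_+\,\frac{d\tau}{\tau^2}
$$

lies between $h-1$ and $h$. Hence $\mathcal E(h)\le\mathcal E(\tilde h)+n^2$.

For $\tau\le1$, consider the arc of length $\pi\tau$ with midpoint $e^{\mathrm i\omega}$. With respect to $d\omega/\pi$, the arcs that contain one given argument have measure $\tau$, and those that contain two given arguments have measure $(\tau-\vartheta)_+$. Let $\alpha$ count the $z_i$, $i\in\mathcal I_1$, with arguments in the arc, and let $\alpha'$ count the $a_j$ in the same way. Then

$$
\mathcal E(\tilde h)=\int_{1/N}^1\int_0^{2\pi}\alpha(\alpha'-\alpha)\,\frac{d\omega}\pi\,\frac{d\tau}{\tau^2}.
$$

The counts are integers, $\alpha'\le n$, and $\lfloor j^2/4\rfloor/j$ is nondecreasing in $j$. Therefore,

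$$
\alpha(\alpha'-\alpha)\le\lfloor\alpha'^2/4\rfloor\le\frac{\alpha'}n\lfloor n^2/4\rfloor .
$$

Since $\int\alpha'\,d\omega/\pi=n\tau$, we get $\mathcal E(\tilde h)\le\lfloor n^2/4\rfloor\log N$.

The indices in $\mathcal I\setminus\mathcal I_1$ add at most $n\le n^2$ to (9). The result follows, because $e^2(72+48\ell)(2\ell+\pi)\le(35\ell)^2$. □

We can now state the uniform bound. Whenever $N>\ell_N$, define

$$
\epsilon_N=\frac{\min\big\{\,2n\ell_N+1,\ \ \lfloor n^2/2\rfloor\log N+n\log\kappa+4n^2\log(50\ell_N)\,\big\}}{N-\ell_N}.
$$

**Theorem 2.1.** Suppose that (P) is nonexplosive. Let $1\le t\le N$, and suppose that $L=N-t+1$ satisfies $L>\ell_L$. Then $\Lambda_{t,N}\le e^{t\epsilon_L}$. Consequently, for every admissible right-hand side,

$$
\sum_{j=1}^t\big\langle\xi_j^N-x_j^*,\,Q(\xi_j^N-x_j^*)\big\rangle\ \le\ C_{t,N}-C^*\ \le\ (e^{t\epsilon_L}-1)\,C^* .
$$

**Proof.** First let $t=1$. For $i\in\mathcal I$, Lemma 2.4 gives

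$$
-\log|z_i|=-\log(1-s_i/N)\le s_i/(N-\ell_N).
$$

By Lemma 2.3,

$$
\log\Lambda_{1,N}\le\Big(1+2\sum_{i\in\mathcal I}s_i\Big)\Big/(N-\ell_N).
$$

The two bounds of Lemma 2.4 now give $\log\Lambda_{1,N}\le\epsilon_N$, since $2\lfloor n^2/4\rfloor=\lfloor n^2/2\rfloor$ and $4\log(50/35)>1$. The case of general $t$ follows from Lemma 2.1. The first displayed inequality in the theorem follows from (3), since $W_t(v)\ge\|v\|^2$. □

**Remark 2.1.** The proof uses $\kappa$ only as an upper bound for $|\Delta(0)|^{-2}$. Any other upper bound may be used in its place.

Thus, for a nonexplosive problem, a horizon that guarantees a prescribed relative loss can be read off from $t$, $n$, and $\kappa$ before any subproblem is solved.

## 3. Application to Linear-Quadratic Control

We turn to the control problem

$$
\begin{aligned}
(\mathrm C)\qquad\min\ \ &\sum_{j=1}^\infty\big[y_j^\top Sy_j+u_{j-1}^\top Ru_{j-1}\big],\\
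\text{s.t.}\ \ &y_i=Ay_{i-1}+Bu_{i-1}+d_i,\qquad i=1,2,\ldots,\\
&y_j\in\mathbb R^n,\quad u_{j-1}\in\mathbb R^m,\qquad j=1,2,\ldots.
\end{aligned}
$$

The matrices $S$ and $R$ are symmetric and positive definite. The initial state $y_0$ and the demands $d_i$ are given, and we assume that $0<C^*<\infty$. This is an instance of (P), with

$$
x_j=\begin{bmatrix}y_j\\u_{j-1}\end{bmatrix},\quad Q=\begin{bmatrix}S&0\\0&R\end{bmatrix},\quad E=[I,\,-B],\quad F=[-A,\,0],\quad V=\begin{bmatrix}I\\0\end{bmatrix},
$$

and with $b_1=Ay_0+d_1$ and $b_i=d_i$ for $i\ge2$. Since $M(z)V=I-zA$, condition (1) says that the spectral radius $\rho(A)$ is at most one. Also,

$$
\kappa=\det S\,\det\big(S^{-1}+AS^{-1}A^\top+BR^{-1}B^\top\big).
$$

A change of coordinates makes $S$ and $R$ identity matrices without altering $\rho(A)$.

Fix $n\ge2$ and $G>1$. Consider all problems (C) with $n$ states, any number of controls, and

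$$
S=I,\qquad R=I,\qquad\rho(A)\le1,\qquad\|A\|_2\le G,\qquad\|B\|_2\le G .
$$

Let $\mathcal L(t,N)$ be the supremum of $C_{t,N}/C^*-1$ over this class. Here $\kappa\le(1+2G^2)^n$, so Theorem 2.1 bounds $\mathcal L$ from above.

For the lower bound, we use a chain of integrators whose last state has a multiple transfer-function zero just outside the unit circle. Such zeros are a classical source of performance limitations (Ref. 12), and weakly controllable integrator chains serve as hard instances in learning theory (Ref. 13). The point here is to place the zero as far out as the horizon permits.

Put $r=\lfloor n/2\rfloor$ and $\eta=\min\{G-1,1/2\}$. Fix $0<\theta<n-r$ and $0<\beta\le1$. Define $D$ on the standard basis by $De_i=\eta e_{i+1}$ for $i<n$ and $De_n=0$, and let

$$
\delta=\frac{\theta\log N}N,\qquad f_i=(D-\delta I)^ie_1,\qquad A=I+D,\qquad B=\beta f_r. \tag{10}
$$

For large $N$, all $f_i$ have length at most one, so this system belongs to the class above.

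**Lemma 3.1.** Let $1\le t=t_N=o(N/\log N)$. For system (10), with identity weights and zero demands, there are initial states for which

$$
C_{t,N}/C^*-1\ge(2r\theta+o(1))\,\frac{t\log N}N,\qquad N\to\infty.
$$

**Proof.** Implied constants may depend on $n,\eta,\theta,\beta$. Note that $t\delta\to0$.

The first coordinate of $B$ is nonzero, so $(A,B)$ is controllable. Hence the optimal cost $J(y)$ from the initial state $y$ is a finite quadratic form. It is positive definite because $A$ is invertible. Let $J_j(y)$ be the optimal cost for horizon $j$.

Let $Y$ be the span of $f_0,\ldots,f_{r-1}$. We have $Af_i=(1+\delta)f_i+f_{i+1}$. At the state $y=\sum_{i<r}\gamma_if_i$, the *reference control* $u=-\gamma_{r-1}/\beta$ therefore leads to a state $Ty\in Y$. In the basis $(f_i)$, the map $T$ is a Jordan block with eigenvalue $1+\delta$. Let $\bar J_j(y)$ be the cost of following the reference controls for $j$ stages.

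We first show that these controls are cheap in comparison with $J$. Let $(y_j,u_j)$ be the infinite-horizon optimal trajectory from $y_0=y\in Y$. For $|1+\zeta|>1$, put

$$
\hat y(\zeta)=\sum_{j\ge0}y_j(1+\zeta)^{-j-1},\qquad\hat u(\zeta)=\sum_{j\ge0}u_j(1+\zeta)^{-j-1}.
$$

Then $(\zeta I-D)\hat y=y+B\hat u$. Multiply on the left by the row vector $(1,\zeta/\eta,\ldots,(\zeta/\eta)^{n-1})$. Since $r<n$, the result is

$$
\eta^{1-n}\zeta^n\,e_n^\top\hat y(\zeta)=\sum_{i<r}\gamma_i(\zeta-\delta)^i+\beta(\zeta-\delta)^r\hat u(\zeta).
$$

We have $e_n^\top y_0=0$. On the disk $|\zeta-\delta|\le\delta/2$, the Cauchy–Schwarz inequality thus gives $|e_n^\top\hat y|^2\le J(y)/\delta$. The $\gamma_i$ are Taylor coefficients of the left side at $\delta$, so Cauchy's estimates yield

$$
|\gamma_i|=O(\delta^{n-i-1/2})\,J(y)^{1/2},\qquad i<r .
$$

The $i$th coordinate of $T^jy$ is therefore

$$
\sum_{l\le i}\binom j{i-l}(1+\delta)^{j-i+l}\gamma_l=O\big(e^{j\delta}(1+j\delta)^r\delta^{n-r+1/2}\big)J(y)^{1/2}.
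$$

Summing the stage costs, we find that, uniformly on $Y$,

$$
\bar J_j\le O(j\delta^3)\,J\quad\text{for }j\le t,\qquad
J_N\le\bar J_N\le O\big(N^{2\theta-2(n-r)}(\log N)^{2n+1}\big)J=o(1)\,J. \tag{11}
$$

Next, we compute the excess costs of following the reference controls initially and then continuing optimally. For the infinite problem and for its truncation, these are

$$
\Phi_t(y)=\bar J_t(y)+J(T^ty)-J(y),\qquad
\Psi_t(y)=\bar J_t(y)+J_{N-t}(T^ty)-J_N(y).
$$

Give $Y$ the inner product defined by $J$, and regard quadratic forms on $Y$ as symmetric operators. The form $\Phi_1$ is a positive multiple of the squared difference between the reference control and the optimal first control. It is thus nonnegative and of rank at most one. Let $\phi$ be its norm. We have

$$
T^*T=I+\Phi_1-\bar J_1,\qquad0\le\bar J_1\le O(\delta^3)(I+\Phi_1).
$$

Taking determinants gives $(1+\delta)^{2r}=(1+\phi)(1+O(\delta^3))$, and so

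$$
\phi=2r\delta+O(\delta^2).
$$

In particular, $T^*T=I+O(\delta)$, whence $T^*=T^{-1}+O(\delta)$. Choose an orthonormal basis in which $T$ is upper triangular. Its diagonal entries equal $1+\delta$. Since $T^{-1}$ is also upper triangular, the last relation shows that the other entries are $O(\delta)$. Hence $T=I+O(\delta)$, and $T^j=I+O(t\delta)$ for $j\le t$.

Take as initial state a unit eigenvector $y$ of $\Phi_1$ for the eigenvalue $\phi$, so that $C^*=1$. By telescoping,

$$
\Phi_t(y)=\sum_{j<t}\Phi_1(T^jy)=(1+o(1))\,2r\delta t .
$$

On the other hand, $J_{N-t}\le J_N$, and (11) gives

$$
\Psi_t(y)\le\bar J_t(y)+J_N(T^ty)-J_N(y)\le O(t\delta^3)+o(1)\,O(t\delta)=o(t\delta).
$$

Finally, let $\bar x$ be the reference trajectory from $y$. By orthogonality, as in (3),

$$
\Phi_t(y)=W_t\big((\bar x-x^*)|_t\big),\qquad\Psi_t(y)=W_{t,N}\big((\bar x-\xi^N)|_t\big).
$$

The triangle inequality for the norm $W_t^{1/2}$ gives

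$$
(C_{t,N}-C^*)^{1/2}\ge\Phi_t(y)^{1/2}-\big(\Lambda_{t,N}\Psi_t(y)\big)^{1/2}.
$$

By Theorem 2.1, $\Lambda_{t,N}\to1$, and the lemma follows. □

**Theorem 3.1.** Let $n\ge2$, $G>1$, and $1\le t_N\le N$. Then $\mathcal L(t_N,N)\to0$ if and only if $t_N=o(N/\log N)$. In that case,

$$
\mathcal L(t_N,N)=\big(\lfloor n^2/2\rfloor+o(1)\big)\frac{t_N\log N}N .
$$

This rate is attained asymptotically with one control variable, zero demands, and a single matrix $A$.

**Proof.** Suppose that $t_N=o(N/\log N)$. Theorem 2.1 gives the upper bound, since $N-t_N+1\sim N$ and $\kappa$ is bounded. Lemma 3.1 gives the lower bound as $\theta$ increases to $n-r$, since $2r(n-r)=\lfloor n^2/2\rfloor$.

Conversely, suppose that $\lambda_N=\mathcal L(t_N,N)\to0$. Put

$$
t_N'=1+\lfloor\lambda_N^{1/2}N/\log N\rfloor=o(N/\log N).
$$

By the first part, $\mathcal L(t_N',N)>\lambda_N^{1/2}\ge\lambda_N$ for large $N$. Since $\mathcal L(t,N)$ is nondecreasing in $t$, it follows that $t_N<t_N'$. □

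In particular, the shortest horizon that keeps the relative loss from the first decision below $\epsilon$ throughout the class is asymptotic to $\lfloor n^2/2\rfloor\,\epsilon^{-1}\log(1/\epsilon)$ as $\epsilon\to0$.

When there is one control variable, the error in that control can be bounded with no reference to the size of the data. Let $\mu_0^N$ and $u_0^*$ be the optimal first controls for horizons $N$ and $\infty$.

**Theorem 3.2.** Let $n\ge2$. Over all problems (C) with $n$ states, $m=1$, and $\rho(A)\le1$, and with no bounds on $A$, $B$, $S$, $R$,

$$
\sup\frac{R\,(\mu_0^N-u_0^*)^2}{C^*}=\big(\lfloor n^2/2\rfloor+o(1)\big)\frac{\log N}N .
$$

**Proof.** Normalize so that $S=I$ and $R=1$. The space $K_1$ is spanned by $v=(B,1)$. Put $\sigma=W_1(v)$ and $\sigma_N=W_{1,N}(v)$, so that $1\le\sigma_N\le\sigma$ and $\Lambda_{1,N}=\sigma/\sigma_N$. By (3) and Lemma 2.1,

$$
\frac{(\mu_0^N-u_0^*)^2}{C^*}=\frac{C_{1,N}/C^*-1}\sigma\le\frac{\Lambda_{1,N}-1}\sigma\le\frac1{\sigma_N}. \tag{12}
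$$

On $\mathbb T$, we have $|\Delta|^{-2}=1+|(I-zA)^{-1}B|^2$. We claim that

$$
\sigma=|\Delta(0)|^{-2}=\exp\int_{\mathbb T}\log\big(1+|(I-zA)^{-1}B|^2\big). \tag{13}
$$

The second equality is Jensen's formula. The function $\Delta\cdot((I-zA)^{-1}B,1)$ is an element of $K$ of norm one, so $\sigma\le|\Delta(0)|^{-2}$. Conversely, the control component $u$ of any nonzero $k\in K$ satisfies $|u|=|\Delta|\,|k|$ on $\mathbb T$. Therefore,

$$
\log|u(0)|\le\int_{\mathbb T}\log|u|\le\log|\Delta(0)|+\log\|k\|,
$$

which proves the claim.

Suppose that $\sigma\le N$. By Remark 2.1, we may use $\sigma$ in place of $\kappa$. Then $\ell_N=O(\log N)$, and

$$
\Lambda_{1,N}-1\le(1+o(1))\,\frac{\lfloor n^2/2\rfloor\log N+n\log\sigma}N,
$$

where the $o(1)$ term depends only on $n$ and $N$. Since $\sigma\ge1$ and $\log\sigma\le\sigma$, the required upper bound follows from (12).

Suppose instead that $\sigma>N$. By (13) and dominated convergence, we can scale $B$ down until $\sigma=N$. This does not increase $\sigma_N$. For the scaled system, the preceding estimate gives $\Lambda_{1,N}\le2$ for large $N$, and thus $\sigma_N\ge N/2$. For the original system, (12) is then at most $2/N$.

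For the lower bound, apply Lemma 3.1 with $t=1$, together with the equality in (12). In (10), the matrix $A$ is fixed and $|B|\le\beta$. By (13), $\sigma\to1$ as $\beta\to0$, uniformly for large $N$. Let $N\to\infty$, and then let $\beta\to0$ and $\theta\to n-r$. □

We close with four observations on the hypotheses.

**Remark 3.1.** Theorem 2.1 also covers periodic control problems. Group the stages of one period into a single stage, and take the states as basic variables. Then $F$ has rank at most the state dimension, and (1) holds when the product of the transition matrices over a period has spectral radius at most one. The numbers $t$ and $N$ now count periods.

**Remark 3.2.** Arbitrary time variation cannot be allowed. Take unit weights, $y_0=1$, $y_1=y_0+u_0$, and $y_i=y_{i-1}$ for $i\ge2$. Then $C^*=1$ and $\mu_0^N=-N/(N+1)$, so that $C_{1,N}=\infty$ for every $N$.

**Remark 3.3.** The condition $\rho(A)\le1$ is necessary for a horizon that is uniform in $B$, even when $A$ is fixed. Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|>1$. Take identity weights and $B=\beta B_0$, where the real vector $B_0$ is not annihilated by some left eigenvector for $\lambda$. The control component of each element of $K$ then vanishes at $1/\lambda$, so that $\|u\|\ge|\lambda|\,|u(0)|$. Hence $\sigma\ge|\lambda|^2$, whereas $\sigma_N\to1$ as $\beta\to0$. Lemma 2.1 needs only the invertibility of $EV$. It shows that the supremum of $C_{1,N}/C^*$ over $0<\beta\le1$ and the admissible data is at least $|\lambda|^2$ for every $N$.

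**Remark 3.4.** Theorem 3.2 fails for two controls. Take

$$
A=\begin{bmatrix}0&-1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}-\beta&1\\0&2\end{bmatrix},\qquad S=\begin{bmatrix}\beta^{-4}&0\\0&1\end{bmatrix},\qquad R=I .
$$

With superscripts denoting components, the homogeneous constraints read

$$
y^{(1)}=(1-2z)u^{(2)}-\beta u^{(1)},\qquad y^{(2)}=2u^{(2)}.
$$

An element of $K$ of unit cost has $\|y^{(1)}\|\le\beta^2$, and hence $|u^{(1)}(1/2)|\le2\beta$. Every scalar $u\in H^2$ satisfies $|u(0)-\frac34u(1/2)|\le\frac12\|u\|$, so that $|u^{(1)}(0)|\le\frac12+2\beta$. In contrast, $K_N$ contains an element with $u^{(1)}=1$ and $y^{(1)}=0$ whose cost tends to one as $\beta\to0$. By (2) and (3), the supremum of $|\mu_0^N-u_0^*|^2/C^*$ over $\beta$ and the admissible data is at least $3/4$ for every $N$.
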